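\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof that Multiplicative Updates Do Not Overshoot a Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f=p-q$ be a real polynomial with all its roots in the closed right half-plane, not all on the imaginary axis, split according to the parity of the exponents. Gillis proved that the updates $x\mapsto x\,p(x)/q(x)$ and $x\mapsto x\,q(x)/p(x)$ never carry a point $x>0$ past a real root of $f$. We prove this in a few lines from one identity: if the distance from $x$ to $z$ is measured by $|x-z|/|x+z|$, then the length of a step is the product of the distances from $x$ to all the roots. No factor exceeds one, so the step is no longer than the distance to any root. The identity also gives the rate of convergence in closed form.
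\end{abstract}

\section{Introduction}

Let $f=p-q$ be a real polynomial whose roots lie in the closed right half-plane, where $p$ and $q$ have nonnegative coefficients. Starting from $x_0>0$, one can look for roots of $f$ on both sides of $x_0$ with the two sequences
\begin{equation}\label{updates}
x_{t+1}=x_t\,\frac{p(x_t)}{q(x_t)}
\quad\text{and}\quad
x_{-(t+1)}=x_{-t}\,\frac{q(x_{-t})}{p(x_{-t})},
\qquad t=0,1,\dots
\end{equation}
The main theorem of Gillis~\cite[Theorem~1]{Gillis} says that these updates cannot overshoot: the points $x_1$ and $x_{-1}$ stay between the real roots that enclose $x_0$. Monotone convergence to these roots follows, and it is at least linear at a simple root~\cite[Theorems~2 and~3]{Gillis}.

The iteration~\eqref{updates} is a univariate model of the multiplicative updates used in nonnegative matrix factorization~\cite{LeeSeung} and nonnegative quadratic programming~\cite{Sha}. The only earlier proof of Gillis's theorem that we know is the original one, which works with the coefficients of $f$. It shows by induction that the elementary symmetric functions of the roots are nonnegative, and derives a recurrence for these functions with one root left out. It then bounds two sums by telescoping, one for each end of the interval. We instead compare $|f(x)|$ with $|f(-x)|$ one linear factor at a time. This comparison is a classical device in stability theory, where it underlies Schur's criterion~\cite{Schur}; see also the survey~\cite{Nekvinda}.

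Our contribution is to observe that the ratio of these two numbers is exactly the relative length of a step of~\eqref{updates}. The resulting proof needs no information on the coefficients, not even their signs, and one argument covers both updates, both endpoints and both signs of $f(x_0)$. Section~\ref{sec:not} fixes the setting. Section~\ref{sec:main} proves the theorem under its original hypotheses and deduces the convergence results. Section~\ref{sec:ex} revisits the example of~\cite{Gillis}, and Section~\ref{sec:disc} relates the proof to classical function theory.

\section{Assumptions and Notation}\label{sec:not}

Throughout,
\[
f(x)=\sum_{j=0}^n(-1)^j a_{n-j}\,x^{n-j}=\prod_{i=1}^n(x-z_i)
\]
is a monic polynomial with real coefficients. Its real roots are $r_1\le\dots\le r_m$ (possibly $m=0$), and we put $r_0=0$ and $r_{m+1}=+\infty$. The hypothesis is that of~\cite{Gillis}.

\begin{assumption}\label{as}
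We have $\operatorname{Re}z_i\ge 0$ for every $i$, with strict inequality for some $i$.
\end{assumption}

As in~\cite{Gillis}, we take
\begin{equation}\label{split}
p(x)=\sum_{j\text{ even}}a_{n-j}\,x^{n-j}
\quad\text{and}\quad
q(x)=\sum_{j\text{ odd}}a_{n-j}\,x^{n-j};
\end{equation}
other splittings are covered by Remark~\ref{rem}. Then $p(x)-q(x)=f(x)$ and $p(x)+q(x)=(-1)^nf(-x)$, that is,
\begin{equation}\label{factor}
p(x)-q(x)=\prod_{i=1}^n(x-z_i)
\quad\text{and}\quad
p(x)+q(x)=\prod_{i=1}^n(x+z_i).
\end{equation}
For $x>0$ and $\operatorname{Re}z\ge0$ we have $x+z\neq0$, and we set
\[
d(x,z)=\frac{|x-z|}{|x+z|}.
\]
We use two properties of $d$.
\begin{itemize}
\item[(a)] $d(x,z)\le1$, with equality only if $\operatorname{Re}z=0$. Indeed, $|x+z|^2-|x-z|^2=4x\operatorname{Re}z$.
\item[(b)] For real $y>0$, the value $d(x,y)$ increases strictly as $y$ moves away from $x$ in either direction. Indeed, it is the absolute value of $1-\frac{2x}{x+y}$, which is strictly increasing in $y$ and vanishes at $y=x$.
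\end{itemize}

\section{Main result}\label{sec:main}

The following statement is~\cite[Theorem~1]{Gillis}, together with the identity~\eqref{key} that explains it.

\begin{theorem}\label{main}
Let $f$ satisfy Assumption~\ref{as}, with $p$ and $q$ given by~\eqref{split}. If $x_0>0$ lies in $[r_k,r_{k+1}]$, where $0\le k\le m$, then so do $x_1=x_0\,p(x_0)/q(x_0)$ and $x_{-1}=x_0\,q(x_0)/p(x_0)$. Both are positive, and
\begin{equation}\label{key}
d(x_0,x_{\pm1})=\prod_{i=1}^n d(x_0,z_i).
\end{equation}
\end{theorem}

\begin{proof}
Write $p$ and $q$ for $p(x_0)$ and $q(x_0)$. By~\eqref{factor}, (a) and Assumption~\ref{as},
\[
\frac{|p-q|}{|p+q|}=\prod_{i=1}^n d(x_0,z_i)<1 .
\]
Hence $pq>0$, so $x_1$ and $x_{-1}$ are well defined and positive. Let $y$ be either of them. Substituting $y$ in the definition of $d$ gives $d(x_0,y)=|p-q|/|p+q|$, which proves~\eqref{key}.

If $y\notin[r_k,r_{k+1}]$, then one endpoint $r$ satisfies $y<r\le x_0$ or $x_0\le r<y$. Being positive and finite, $r$ is one of the roots $z_i$. By~(b), \eqref{key} and~(a),
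\[
d(x_0,r)<d(x_0,y)=\prod_{i=1}^n d(x_0,z_i)\le d(x_0,r),
\]
a contradiction.
\end{proof}

The rest of this section recovers the two convergence results of~\cite{Gillis}. Note first that $p(x)>0$ and $q(x)>0$ for all $x>0$. Indeed, we have just seen that they have the same sign, and by~\eqref{factor} their sum is a monic real polynomial with no positive root. The first result follows from Theorem~\ref{main} by monotonicity, essentially as in~\cite{Gillis}.

\begin{theorem}\label{conv}
In the setting of Theorem~\ref{main}, let $r_k<x_0<r_{k+1}$. If $f(x_0)>0$, then the sequences~\eqref{updates} satisfy $x_t\to r_{k+1}$ and $x_{-t}\to r_k$ monotonically as $t\to\infty$. If $f(x_0)<0$, the same holds with the two limits exchanged.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, all the iterates are positive and lie in $[r_k,r_{k+1}]$, where $f$ does not change sign. If $f(x_0)>0$, then $p/q\ge1$ at every iterate, so $x_t$ is nondecreasing in $t$ and $x_{-t}$ is nonincreasing. If $f(x_0)<0$, the directions are reversed. A limit in the open interval $(r_k,r_{k+1})$ would be a positive fixed point of the update, by continuity, and hence a root of $f$. There is no such root, so each sequence tends to the endpoint towards which it moves.
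\end{proof}

The rate can be read from~\eqref{key} without differentiating.

\begin{theorem}\label{rate}
Let $(y_t)_{t\ge0}$ be one of the two sequences of Theorem~\ref{conv}, and suppose that its limit is a root $\alpha=z_j$. Then $|y_{t+1}-\alpha|=\lambda_t\,|y_t-\alpha|$, where $\lambda_t\to0$ if $\alpha=0$, and
\begin{equation}\label{lambda}
\lambda_t\to\lambda=1-\prod_{i\ne j}d(\alpha,z_i)\qquad\text{if }\alpha>0.
\end{equation}
In particular, convergence to a simple root is at least linear.
\end{theorem}

\begin{proof}
Since $y_{t+1}$ lies between $y_t$ and $\alpha$, we have $|y_{t+1}-\alpha|=|y_t-\alpha|-|y_t-y_{t+1}|$. By~\eqref{key} at the point $y_t$, this equals $\lambda_t|y_t-\alpha|$ with
\[
\lambda_t=1-\frac{y_t+y_{t+1}}{y_t+\alpha}\prod_{i\ne j}d(y_t,z_i).
\]
If $\alpha>0$, letting $t\to\infty$ gives~\eqref{lambda}. When the root is simple, every factor in~\eqref{lambda} lies in $(0,1]$, so $0\le\lambda<1$. If $\alpha=0$, then $0<\lambda_t\le1-\prod_{i\ne j}d(y_t,z_i)$, and every factor tends to $1$.
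\end{proof}

By~(a), we have $\lambda=0$ exactly when all the other roots lie on the imaginary axis. At the other extreme, $\lambda=1$ exactly when $\alpha$ is a multiple root.

\begin{remark}\label{rem}
As in~\cite[Remark~1]{Gillis}, one may use any splitting $f=P-Q$ into polynomials with nonnegative coefficients. Since $p$ and $q$ have no monomial in common, each coefficient of $P-p=Q-q$ is a coefficient of $P$ or of $Q$. Thus $P\ge p>0$ and $Q\ge q>0$ on $(0,\infty)$. Replacing $p,q$ by $P,Q$ in the updates multiplies the right-hand side of~\eqref{key} by $\theta(x_0)$, where $\theta=(p+q)/(P+Q)\in(0,1]$. The invariance of $[r_k,r_{k+1}]$ and Theorem~\ref{conv} therefore hold with the same proofs. So does~\eqref{lambda}, with the product multiplied by $\theta(\alpha)$.
\end{remark}

\section{Numerical Example}\label{sec:ex}

The example of~\cite{Gillis} has roots $1$, $2$, $3$ and $1\pm\mathrm{i}$, so that $p(x)=x^5+25x^3+34x$ and $q(x)=8x^4+40x^2+12$. At $x_0=5/2$, identity~\eqref{key} reads
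\[
d(x_0,x_{\pm1})=\frac37\cdot\frac19\cdot\frac1{11}\cdot\frac{13}{53}=\frac{13}{12243},
\]
where the last factor accounts for the two complex roots. The new points are $x_1\approx2.4947$ and $x_{-1}\approx2.5053$. To reach $2$ or $3$, the step would need to have length $1/9$ or $1/11$, respectively. At these two roots, \eqref{lambda} gives the rates
\[
1-\frac13\cdot\frac15\cdot\frac15=\frac{74}{75}
\quad\text{and}\quad
1-\frac12\cdot\frac15\cdot\frac5{17}=\frac{33}{34},
\]
in agreement with the values $0.9867$ and $0.9706$ computed in~\cite{Gillis}.

\section{Discussion}\label{sec:disc}

The updates do not overshoot because the length of a step is a product of numbers in $[0,1]$, among which is the distance to each real root. The half-plane condition in Assumption~\ref{as} is precisely the requirement that no factor exceed one. The product also explains why the method is slow: every further root in the open right half-plane shortens the step.

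The objects in the proof are classical. The quantity $d$ is the pseudohyperbolic distance of the right half-plane, and the right-hand side of~\eqref{key} is the modulus of a finite Blaschke product; see~\cite{GMR} for the equivalent theory in the disk. For a positive root $r$, the inequality $d(x_0,x_{\pm1})\le d(x_0,r)$ is an instance of the Schwarz--Pick lemma for the function $p/q$. For positive real functions, that lemma is familiar in network synthesis through the work of Richards~\cite{Richards}. None of this theory is used above, because both $p-q$ and $p+q$ come already factored in~\eqref{factor}.

\end{document}
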